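# Compressive Least Squares with Infinite-Variance Projections Is Ridge Regression with Random Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the expected bias of compressive least squares regression when the entries of the projection matrix are symmetric with a power tail of index $\alpha\in(0,2)$, and so have infinite variance. With $k$ projections, the bias equals the optimal value of a ridge regression in which each feature has its own independent random penalty. The penalties are reciprocals of positive stable variables (chi-squared variables for Cauchy projections), scaled to give $(1\pm\varepsilon)k$ expected degrees of freedom. The upper and lower bounds hold up to a stretched exponential error, uniformly over the data dimension, the design and the regression vector. As consequences we obtain closed-form bounds in expectation and with high probability, and standardised designs on which heavy-tailed projections succeed while Gaussian ones fail.

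## 1 Introduction

Compressive least squares replaces $d$ features by $k$ random linear combinations of them and regresses on these. Kabán [11] showed that the projection does not have to preserve the geometry of the data for this to work: four moments of its entries are enough for a risk bound. Her paper leaves three questions. Which structure makes a regression problem solvable in a small random subspace? How does the answer depend on the distribution of the entries? Are high probability guarantees possible without subgaussian tails?

For light tails, later work has tied the first question to ridge regression, and the distribution drops out of the answer. Here we treat distributions with no variance, and possibly no mean. They include the Cauchy and other stable projections used in streaming algorithms [10]. We show that the three questions have precise answers in this regime too, and that the answers differ from the Gaussian ones. The distribution enters only through its tail index, but the design enters through more than its spectrum.

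### 1.1 Preliminaries

We work with a fixed design. Let $X$ be the $d\times N$ matrix of inputs, $\Sigma=XX^T/N$, and $\|v\|_\Sigma^2=v^T\Sigma v$. The targets are $X^Tw$ plus i.i.d. centred noise of variance $\gamma$, and $L$ denotes the expected square loss. Given a $k\times d$ matrix $R$, let $\hat w_R$ be a least squares estimate from the inputs $RX$, and $L_R(\hat w_R)$ its loss. The fitted values are an orthogonal projection of the targets, so

$$\mathrm E_{Y|R}L_R(\hat w_R)-L(w)=\gamma\frac{\operatorname{rank}(RX)}{N}+w^T\Sigma_Rw,\qquad \Sigma_R=\Sigma-\Sigma R^T(R\Sigma R^T)^+R\Sigma. \tag{1}$$

The second term is the bias. It equals $\min_v\|w-R^Tv\|_\Sigma^2$.

For a non-negative diagonal matrix $D$, put $\Sigma[D]=\Sigma^{1/2}(I+\Sigma^{1/2}D\Sigma^{1/2})^{-1}\Sigma^{1/2}$. Then

$$w^T\Sigma[D]w=\min_v\Big\{\|w-v\|_\Sigma^2+\sum_j v_j^2/D_j\Big\}. \tag{2}$$

This is ridge regression with penalty $1/D_j$ on feature $j$. Its number of degrees of freedom is $\operatorname{tr}(D\Sigma[D])$.

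### 1.2 Prior work and motivation

Maillard and Munos [13] bounded the bias using the Johnson-Lindenstrauss lemma. Kabán [11] removed a factor $\log N$, obtaining a bound of order $\operatorname{tr}(\Sigma)\|w\|^2/k$ whose constant grows with the kurtosis. Thanei et al. [17] and Slawski [15] related the method to ridge and principal component regression.

The closest results are the sharp equivalences with ordinary ridge regression. Dereziński et al. [8] proved one for subgaussian entries and $k$ below the stable rank. Asymptotic versions are due to LeJeune et al. [12] and Bach [2]. Cheng and Montanari [6] gave a dimension-free theory under concentration assumptions, and Epperly and Webber [9] found the worst-case trace error of Gaussian sketches. None of these covers infinite variance. The general framework of [5] does not either, since it requires isotropy.

Heavy-tailed random matrix theory [7, 4, 3] gives limiting spectral distributions for independent entries, and the sum of the $\alpha/2$-th powers of diagonal resolvent entries used below comes from there. Freeness over the diagonal [1] suggests that a random diagonal matrix should replace the scalar ridge parameter. These results concern normalised traces of matrices with proportional dimensions. The bias (1) is a single quadratic form at zero regularisation, with $d$ and the conditioning of $\Sigma$ unrestricted.

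We borrow two further ideas. Trading rows for regularisation one at a time follows [16, 6]. Removing correlations by revealing a few coordinates is a form of the pinning lemma [14].

## 2 Main Result

Let the entries of $R$ be i.i.d. from a symmetric distribution $\mu$ such that

$$x^\alpha\,\mathrm P(|R_{ij}|>x)\ \text{ has a finite positive limit as }x\to\infty,\qquad 0<\alpha<2. \tag{3}$$

Examples are the symmetric stable and Pareto laws and Student's law with $\alpha$ degrees of freedom. Atoms are allowed.

Write $a=\alpha/2$. Let $S_1,\dots,S_d$ be i.i.d. positive stable variables with $\mathrm Ee^{-xS_j}=e^{-x^a}$. For $\theta>0$ define

$$D_\theta=\theta^{1/a}\operatorname{diag}(S_j),\qquad G(\Sigma,\theta)=\mathrm E\,\Sigma[D_\theta],\qquad \Lambda(\Sigma,\theta)=\mathrm E\operatorname{tr}(D_\theta\Sigma[D_\theta]).$$

The expected degrees of freedom $\Lambda$ increase continuously from $0$ to $\operatorname{rank}\Sigma$ as $\theta$ grows.

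**Theorem 1 (Bias of compressive OLS with infinite variance).** *Assume (3) and let $\varepsilon\in(0,1)$. There is $k_0$, depending only on $\varepsilon$ and $\mu$, such that for all $k\ge k_0$, all $d$, all positive semi-definite $\Sigma$ and all $\theta>0$,*

$$\Lambda(\Sigma,\theta)\le(1-\varepsilon)k\quad\Longrightarrow\quad \mathrm E\,\Sigma_R\preceq G(\Sigma,\theta)+e^{-k^{1/100}}\Sigma, \tag{4}$$

$$\Lambda(\Sigma,\theta)\ge(1+\varepsilon)k\quad\Longrightarrow\quad \mathrm E\,\Sigma_R\succeq G(\Sigma,\theta)-e^{-k^{1/100}}\Sigma. \tag{5}$$

*In the second case $\operatorname{rank}(RX)=k$ with probability at least $1-e^{-k^{1/100}}$.*

To read this as a risk formula, let $B_m(w)$ be the expectation of (2) at $D=D_\theta$, where $\theta$ solves $\Lambda(\Sigma,\theta)=m$. Put $B_m=0$ if $m\ge\operatorname{rank}\Sigma$. For every $w$, the expected bias then lies between $B_{(1+\varepsilon)k}(w)$ and $B_{(1-\varepsilon)k}(w)$, up to $e^{-k^{1/100}}\|w\|_\Sigma^2$. So the single curve $m\mapsto B_m(w)$ says how compressible the problem is.

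For Cauchy entries, $1/S_j$ is twice a $\chi_1^2$ variable, so the penalties are independent scaled chi-squares. Putting $\alpha=2$ formally gives $S_j=1$ and ordinary ridge regression. Some additive term is necessary in (4): if $\mu$ has an atom $p$ at zero and $d=1$, then $\mathrm E\Sigma_R=p^k\Sigma$.

## 3 Proof of Theorem 1

Constants $c,C>0$ depend only on $\mu$ and may change between lines. The vector $r$ is a row of $R$. For positive semi-definite $T$ let

$$T|r=T-\frac{Trr^TT}{r^TTr},$$

with the quotient read as zero if $r^TTr=0$.

If $T$ is the covariance of a Gaussian vector, $T|r$ is its conditional covariance given the inner product with $r$. Likewise $T[D]$ is its conditional covariance given each coordinate plus independent noise of variance $1/D_j$. These operations therefore commute, are increasing in $T$, and decrease $T$. Also $T[D][D']=T[D+D']$ and $\Sigma_R=\Sigma|r_1|\cdots|r_k$.

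Write $t_j=T_{jj}$ and ignore indices with $t_j=0$. Choose unit vectors $\phi_j$ with $T_{jl}=\sqrt{t_jt_l}\,\rho_{jl}$, where $\rho_{jl}=\langle\phi_j,\phi_l\rangle$. Define

$$u(T)=\sum_jt_j^a,\qquad M(T)=T\operatorname{diag}(t_j^{a-1})T,\qquad \omega(T)=\max_{\|z\|=1}\sum_jt_j^a\langle z,\phi_j\rangle^2.$$

Thus $t_j^a\le\omega(T)\le u(T)$ and $T\preceq\omega(T)\operatorname{diag}(t_j^{1-a})$.

Call $A\succeq0$ *admissible* for $\Sigma$ if $\Sigma^{1/2}A\Sigma^{1/2}\preceq I$. For $T\preceq\Sigma$ we then have $TAT\preceq T$, so

$$0\le\operatorname{tr}A(T-T|r)\le1,\qquad 0\le\operatorname{tr}AM(T)\le u(T). \tag{6}$$

The first lemma collects properties of the random penalties.

**Lemma 1.** *Let $\Sigma\neq0$, $T=\Sigma[D_\theta]$, $\bar u=\mathrm Eu(T)$, $H=-\theta\,\partial_\theta G$ and $c_a=\Gamma(1+a)$.*

*(i) $H=c_a\theta\,\mathrm EM(T)$ and $\Lambda=c_a\theta\bar u$.*

*(ii) $\Lambda$ increases and $\bar u$ decreases with $\theta$. Replacing $\theta$ by $\theta e^h$ changes each of $G,H,\Lambda$ by at most a factor $e^{|h|/a}$ either way, in the semi-definite order.*

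*(iii) $\mathrm P(u(T)>2n\bar u)\le2^{-n}$ for integers $n\ge1$. Also $\mathrm E(w^TTw)^2\le C(w^TGw)^2$ and $\sum_jG_{jj}^a\le C\bar u$.*

The second is the core of the proof. It says that one row has the same effect as raising $\log\theta$ by $1/\Lambda$.

**Lemma 2.** *Let $\eta>0$. If $\Lambda=\Lambda(\Sigma,\theta)$ exceeds a constant depending on $\eta$ and $\mu$, then for every admissible $A$, with $\kappa=\operatorname{tr}(AH)/\Lambda$,*

$$\big|\operatorname{tr}A\big(G(\Sigma,\theta)-\mathrm EG(\Sigma|r,\theta)\big)-\kappa\big|\le\eta\kappa+e^{-\Lambda^{1/25}}.$$

*Moreover $\mathrm P(r^T\Sigma r=0)\le e^{-\Lambda^{1/25}}$.*

By (6) and Lemma 1(i), $0\le\kappa\le1$. The third lemma deals with small $\Lambda$.

**Lemma 3.** *If $R$ has $n$ rows, then for all $\Sigma$ and $\theta$,*
$$\mathrm E\Sigma_R\preceq G(\Sigma,\theta)+Ce^{-cn/(1+\Lambda(\Sigma,\theta))}\,\Sigma.$$

We now deduce the theorem. Let $\eta=\varepsilon/20$, and set $\beta=1-2\eta$ for (4) and $\beta=1+2\eta$ for (5). Starting from $(\Sigma_0,\theta_0)=(\Sigma,\theta)$, add rows while lowering $\theta$:

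$$\Lambda_i=\Lambda(\Sigma_i,\theta_i),\qquad \theta_{i+1}=\theta_ie^{-\beta/\Lambda_i},\qquad \Sigma_{i+1}=\Sigma_i|r_{i+1}.$$

Stop at the first time $\tau$ with $\Lambda_\tau<\sqrt k$. Write $G_i=G(\Sigma_i,\theta_i)$, and let $\mathrm E_i$ be expectation given the first $i$ rows.

Let $i<\tau$, let $A$ be admissible for $\Sigma_i$, and let $\kappa$ be evaluated at $(\Sigma_i,\theta_{i+1})$. By Lemma 1(ii), lowering $\theta$ raises $\operatorname{tr}AG$ by $\beta\kappa(1+O(k^{-1/2}))$. Lemma 2 describes the new row. For large $k$, with $\delta_k=e^{-k^{1/60}}$,

$$\big|\mathrm E_i\operatorname{tr}A(G_{i+1}-G_i)-(\beta-1)\kappa\big|\le2\eta\kappa+\delta_k. \tag{7}$$

We use (7) twice. First take $A=ww^T/\|w\|_\Sigma^2$; there is nothing to prove if $\|w\|_\Sigma=0$. Up to an error $\delta_k\|w\|_\Sigma^2$ per step, $w^TG_iw$ is a supermartingale for $\beta=1-2\eta$ and a submartingale for $\beta=1+2\eta$.

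Next take $A=\Sigma_i^+$. Both $\Sigma_i$ and $\Sigma_{i+1}$ have the form $\Sigma'=\Sigma_i^{1/2}\Pi\Sigma_i^{1/2}$, with $\Pi$ an orthogonal projector inside the range of $\Sigma_i$. For such matrices $\Lambda(\Sigma',\cdot)=\operatorname{rank}\Sigma'-\operatorname{tr}\Sigma_i^+G(\Sigma',\cdot)$. Hence

$$\Lambda_{i+1}-\Lambda_i=-\mathbf 1\{r_{i+1}^T\Sigma_ir_{i+1}>0\}-\operatorname{tr}\Sigma_i^+(G_{i+1}-G_i).$$

By (7) and Lemma 2, the conditional mean of this increment is within $5\eta$ of $-1$. By (6) and Lemma 1(ii), its absolute value is at most $1+2/a$. Azuma's maximal inequality gives, outside an event of probability $2e^{-c\eta^2k}$,

$$|\Lambda_i-\Lambda_0+i|\le6\eta k\qquad\text{for all }i\le\min(\tau,k). \tag{8}$$

If $\Lambda_0\ge(1+\varepsilon)k$, then (8) forces $\tau>k$. In that case $\Sigma_R\succeq G_k$. Optional stopping gives

$$\mathrm E\,w^T\Sigma_Rw\ge w^TG_0w-(k\delta_k+2e^{-c\eta^2k})\|w\|_\Sigma^2,$$

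which proves (5). Each step before $\tau$ lowers the rank of $\Sigma_i$ except with probability $\delta_k$, which proves the claim about the rank.

If $\Lambda_0\le(1-\varepsilon)k$, then (8) forces $\tau\le k_1=\lfloor(1-\varepsilon/2)k\rfloor$. Apply Lemma 3 to $(\Sigma_\tau,\theta_\tau)$ and the last $k-k_1$ rows. Together with optional stopping, this gives

$$\mathrm E\,w^T\Sigma_Rw\le w^TG_0w+\big(k\delta_k+2e^{-c\eta^2k}+Ce^{-c\varepsilon\sqrt k}\big)\|w\|_\Sigma^2.$$

This proves (4). ∎

### 3.1 Proof of Lemma 1

Realise the diagonal of $D_\theta$ as $d$ independent stable subordinators in time $\theta$. Each is a sum of Poisson jumps with intensity

$$\nu(d\delta)=\frac{a}{\Gamma(1-a)}\,\delta^{-1-a}\,d\delta.$$

Let $\Phi_\theta=\log\det(I+\Sigma^{1/2}D_\theta\Sigma^{1/2})$. A jump $\delta$ at coordinate $j$ subtracts $\delta Te_je_j^TT/(1+\delta t_j)$ from $T$ and adds $\log(1+\delta t_j)$ to $\Phi$. We have

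$$\int f(\delta t)\,\nu(d\delta)=t^a\!\int f\,d\nu,\qquad \int\frac{\delta}{1+\delta}\,d\nu=c_a,\qquad \int\log(1+\delta)\,d\nu=\Gamma(a).$$

Hence $\partial_\theta G=-c_a\mathrm EM(T)$ and $\partial_\theta\mathrm E\Phi_\theta=\Gamma(a)\bar u$. Differentiating the representation $D_\theta=\theta^{1/a}D_1$ instead gives $\theta\,\partial_\theta\mathrm E\Phi_\theta=\Lambda/a$. This proves (i).

For (ii), fix $D_1$ and diagonalise $\Sigma^{1/2}D_1\Sigma^{1/2}$. With $x$ equal to $\theta^{1/a}$ times an eigenvalue, $G$, $H$ and $\Lambda$ are mixtures of $1/(1+x)$, $x/(1+x)^2$ and $x/(1+x)$, with non-negative coefficients independent of $\theta$. Each of these functions has logarithmic derivative in $[-1,1]$ with respect to $\log x$. The monotonicity claims are immediate.

For (iii), let $Z$ be $u(T)$ or $(w^TTw)^a$. We have $\Sigma[D]\preceq n^{1/a}\Sigma[n^{1/a}D]$, and $n^{1/a}D_\theta$ is distributed as a sum of $n$ independent copies of $D_\theta$. So $Z$ is stochastically at most $n$ times the minimum of $n$ independent copies of itself. Markov's inequality gives $\mathrm P(Z>2n\mathrm EZ)\le2^{-n}$. Thus $\mathrm EZ^q\le C_q(\mathrm EZ)^q$ for $q\ge1$.Taking $q=2/a$ and using Jensen's inequality gives the second claim. Taking $q=1/a$ and $w=e_j$ gives the third. ∎

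### 3.2 Concentration and decorrelation

**Lemma 4.** *Let $T=\Sigma[D_\theta]$ and let $\Lambda$ be large enough. With probability at least $1-C\exp(-c\Lambda^{1/8})$,*
$$|u(T)/\bar u-1|\le\Lambda^{-1/20}\qquad\text{and}\qquad\omega(T)\le\Lambda^{-1/20}\bar u.$$

*Proof.* Write $u_s=u(\Sigma[D_s])$, a decreasing process.

**Step 1: $\Phi_\theta$ concentrates.** We use Wu's inequality [18]. Let $F$ be a functional of a Poisson process with intensity measure $\pi$, and let $\nabla_zF$ be its change on adding a point $z$. With $\operatorname{Ent}Z=\mathrm EZ\log Z-\mathrm EZ\log\mathrm EZ$,

$$\operatorname{Ent}e^F\le\mathrm E\Big[e^F\int\big(\nabla_zF\,e^{\nabla_zF}-e^{\nabla_zF}+1\big)\pi(dz)\Big].$$

Take $Z=e^{\lambda\Phi_\theta}$ with $|\lambda|\le a/2$. Its entropy is finite, since $0\le\Phi_\theta\le\sum_j\log(1+(D_\theta)_j\Sigma_{jj})$. The scaling of $\nu$ gives $\operatorname{Ent}Z\le C\lambda^2\theta\,\mathrm E[Zu_\theta]$.

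By Lemma 1(iii), $\mathrm Ee^{cu_\theta/\bar u}\le2$. The entropy inequality $\mathrm E[ZU]\le\operatorname{Ent}Z+\mathrm EZ\log\mathrm Ee^U$ therefore yields

$$\operatorname{Ent}Z\le C\lambda^2\Lambda(\operatorname{Ent}Z+\mathrm EZ).$$

For $|\lambda|\le c\Lambda^{-1/2}$, absorb the entropy on the right and integrate in $\lambda$ (Herbst's argument). This gives $\log\mathrm Ee^{\lambda(\Phi_\theta-\mathrm E\Phi_\theta)}\le C\lambda^2\Lambda$, so

$$\mathrm P(|\Phi_\theta-\mathrm E\Phi_\theta|>\Lambda^{5/8})\le C\exp(-c\Lambda^{1/8}). \tag{9}$$

**Step 2: $u_\theta$ concentrates.** Let $h=\Lambda^{-1/4}$, and let $J$ be either $[\theta(1-h),\theta]$ or $[\theta,\theta(1+h)]$. Lemma 1 gives $\mathrm Eu_s=\bar u(1+O(h))$ on $J$. Applying (9) at both ends, the increment of $\Phi$ over $J$ is

$$\Gamma(a)h\theta\bar u\,(1+O(\Lambda^{-1/8})),$$

except with probability $C\exp(-c\Lambda^{1/8})$. Here $h\theta\bar u=\Lambda^{3/4}/c_a$.

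Let $\chi(\lambda)=\int((1+\delta)^\lambda-1)\,d\nu=\Gamma(a)\lambda+O(\lambda^2)$. The process $\exp(\lambda\Phi_s-\chi(\lambda)\int_0^su)$ is a positive local martingale. So, except with probability $e^{-\sqrt\Lambda}$, the increment of its logarithm over $J$ is at most $\sqrt\Lambda$. Taking $\lambda=\pm\Lambda^{-1/8}$ gives

$$\int_Ju_s\,ds=h\theta\bar u\,(1+O(\Lambda^{-1/8})).$$

The value $u_\theta$ lies between the averages of $u_s$ over the two intervals. Therefore, except with probability $C\exp(-c\Lambda^{1/8})$,

$$|u_\theta/\bar u-1|\le C\Lambda^{-1/8}. \tag{10}$$

**Step 3: correlations are small.** Condition on a value of $D_\theta$ for which (10) holds but $\omega(T)>\Lambda^{-1/20}\bar u$. Put $p_j=t_j^a/u_\theta$ and $q=\Lambda^{-1/10}/8$. Comparing the operator and Frobenius norms of $\sum_jp_j\phi_j\phi_j^T$ gives $\sum_{j,l}p_jp_l\rho_{jl}^2\ge2q$. So the indices $l$ with $\sum_jp_j\rho_{jl}^2\ge q$ have total $p$-mass at least $q$.

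Consider jumps during $(\theta,\theta(1+h)]$ at such an index $l$, of size at least $1/t_l$. Their number is Poisson with mean at least $ch\Lambda q\ge1$, so one occurs with probability at least $1/2$. On its own, that jump multiplies each $t_j$ by at most $1-\rho_{jl}^2/2$. By monotonicity, $u_{\theta(1+h)}\le(1-aq/2)u_\theta$.

Since $q\gg\Lambda^{-1/8}$, this violates (10) at time $\theta(1+h)$. The conditioning event therefore has probability at most $C\exp(-c\Lambda^{1/8})$. ∎

### 3.3 The effect of one row, and proof of Lemma 2

Write $r_j=\sigma_j\sqrt{\xi_j}$, where the signs $\sigma_j$ are uniform and independent of everything else. Rescaling $R$ does not change $\Sigma_R$, so assume $\mathrm P(\xi_j>x)\sim x^{-a}/\Gamma(1-a)$. By Karamata's theorem, $\psi(x)=-\log\mathrm Ee^{-x\xi_j}$ satisfies

$$\psi(x)\sim x^a,\qquad\psi'(x)\sim ax^{a-1}\qquad(x\downarrow0). \tag{11}$$

On $(0,1]$ both relations hold up to constant factors.

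Comparing tails, $\xi_j$ is stochastically at most $C_0(1+S_j)$ for some constant $C_0$. With $s_n=C_0^an$, define

$$M_n(T)=\mathrm EM(T[D_{s_n}])+\frac1{s_n}\int_0^{s_n}\mathrm EM(T[D_s])\,ds.$$

These terms will pay for rows in which large entries nearly cancel in $r^TTr$.

**Lemma 5.** *(i) If $u(T)\le u_0$, then $\mathrm E(T-T|r)\succeq cM(T)/u_0$.*

*(ii) For every $\eta>0$ there are $n$ and $\omega_0>0$ with the following property. Suppose $0<\omega\le\omega_0$, $|u(T)-1|\le\omega$ and $\omega(T)\le\omega$. Then $\mathrm E(T-T|r)\succeq(1-\eta)M(T)$. Moreover there is an event $\mathcal E\supseteq\{r^TTr=0\}$ with $\mathrm P(\mathcal E)\le2e^{-c/\omega}$ such that*

$$\mathrm E[(T-T|r)\mathbf 1_{\mathcal E^c}]\preceq(1+\eta)M(T)+\eta\big(M_1(T)+M_n(T)\big).$$

*Proof.* Fix $w$ and put

$$y=Tw,\qquad z_j=\xi_jt_j,\qquad Q=r^TTr,\qquad V=\sum_jz_j,\qquad \Psi(x)=\sum_j\psi(xt_j).$$

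We compare $\mathrm E(r^Ty)^2/Q$ with $m=w^TM(T)w=\sum_jy_j^2t_j^{a-1}$. A subscript $\sigma$ denotes averaging over the signs only.

**Step 1: lower bounds.** For any $x_0>0$, convexity gives

$$\frac1Q\ge\int_0^{x_0}e^{-xQ}dx\ge\int_0^{x_0}e^{-xV}\big(1-x(Q-V)\big)\,dx.$$

A fourth moment calculation like that of [11], applied to the signs alone, gives

$$\mathrm E_\sigma(r^Ty)^2(Q-V)=2\sum_{j\ne l}\xi_j\xi_ly_jy_lT_{jl}.$$

By independence, $\mathrm E\xi_je^{-xV}=\psi'(xt_j)e^{-\Psi(x)}$ and $\mathrm E\xi_j\xi_le^{-xV}=\psi'(xt_j)\psi'(xt_l)e^{-\Psi(x)}$ for $j\ne l$. Add the non-negative diagonal terms to the resulting double sum and use $T\preceq\omega(T)\operatorname{diag}(t_j^{1-a})$. We get

$$\mathrm E\frac{(r^Ty)^2}{Q}\ge\int_0^{x_0}e^{-\Psi(x)}\sum_jy_j^2\psi'(xt_j)\big[1-2x\,\omega(T)\psi'(xt_j)t_j^{1-a}\big]dx. \tag{12}$$

When $xt_j\le1$, the bracket is at least $1-Cx^a\omega(T)$.

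For (i), rescale $T$ so that $u_0=1$ and take $x_0$ to be a small constant. Then (12) is at least $cm$.

For (ii), note that $t_j\le\omega^{1/a}$. For fixed $x_0$, (11) gives, uniformly in $T$ and $j$ as $\omega\to0$,

$$\int_0^{x_0}e^{-\Psi(x)}\psi'(xt_j)\,dx=(1+o(1))\,(1-e^{-x_0^a})\,t_j^{a-1}. \tag{13}$$

Take $x_0$ large and then $\omega_0$ small. This proves the lower bound in (ii). The remaining steps prove the upper bound.

**Step 2: comparison with a diagonal matrix.** Let $\Delta(\xi)=w^T(T-T[\operatorname{diag}\xi])w$, which is increasing in each $\xi_j$. Put $y'=T[\operatorname{diag}\xi]w$ and $v=\operatorname{diag}(\xi)y'$. Then

$$y=y'+Tv,\qquad \Delta=\sum_j\xi_jy_j'^2+v^TTv.$$

Since $(r^TTv)^2\le Q\,v^TTv$,

$$\frac{(r^Ty)^2}{Q}\le2\Delta+\frac{2(r^Ty')^2}{Q},\qquad \mathrm E_\sigma(r^Ty')^2\le\Delta,\qquad \mathrm E_\sigma(r^Ty')^4\le3\Delta^2. \tag{14}$$

A sum of $n$ independent copies $\xi^{(1)},\dots,\xi^{(n)}$ of $\xi$ is stochastically at most the diagonal of $D_{s_n}+C_0nI$. By Section 3.1, the term $D_{s_n}$ lowers $T$ by $c_a\int_0^{s_n}\mathrm EM(T[D_s])\,ds$ in expectation. With $T'=T[D_{s_n}]$, the term $C_0nI$ lowers it by at most a further $C_0nT'^2\preceq C_0nM(T')$, as $T'_{jj}\le1$. Thus

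$$\mathrm E\Delta(\xi^{(1)}+\dots+\xi^{(n)})\le Cn\,w^TM_n(T)w. \tag{15}$$

**Step 3: rows with small $Q$.** Consider sequences of indices $j$ with $z_j\ge\zeta$ in which each $\phi_j$ has squared distance at least $1/2$ from the span of its predecessors. Let $\ell(\zeta)$ be the greatest length of such a sequence. It is increasing in $\xi$.

Changing any of the signs along such a sequence moves $\sum_j\sigma_j\sqrt{z_j}\phi_j$ by at least $\sqrt{2\zeta}$, as one sees from the last changed index. This vector has squared norm $Q$. Hence $\mathrm P_\sigma(Q<\zeta/2)\le2^{-\ell(\zeta)}$. We claim that

$$\mathrm E\,2^{-\ell(\zeta)}\le2\exp(-c\zeta^{-a})\qquad\text{for }\zeta\ge\omega^{1/a}. \tag{16}$$

Scan the indices in order. Call $j$ eligible if $\phi_j$ has squared distance at least $1/2$ from the span of the vectors accepted so far. Accept an eligible $j$ if $z_j\ge\zeta$, which has probability $\pi_j\ge ct_j^a\zeta^{-a}$. If $\ell'\le\ell(\zeta)$ indices are accepted in total, then

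$$2^{-\ell'}\prod_{j\text{ eligible}}(1-\pi_j/2)^{-1}$$

has mean one. For every ineligible index, the squared projection of $\phi_j$ on the final span exceeds $1/2$. The sum of $t_j^a$ over these indices is therefore at most $2\ell'\omega$. So if $\ell'\le1/(8\omega)$, the sum over eligible indices is at least $1/2$. It follows that $\mathrm E2^{-\ell'}\le\exp(-c\zeta^{-a})+2^{-1/(8\omega)}$, which proves (16).

Fix $K\ge1$ and let $\zeta_i=2^{1-i}/K$ for $i\ge0$. Let $i_*$ be the last index with $\zeta_i\ge\omega^{1/a}$, and put $\mathcal E=\{Q<\zeta_{i_*}/2\}$. By (16), $\mathcal E$ has the stated probability.

For $i<i_*$, (14) and Cauchy-Schwarz give

$$\mathrm E_\sigma\Big[\frac{(r^Ty)^2}{Q};\ \zeta_i/4\le Q<\zeta_i/2\Big]\le C\zeta_i^{-1}\,\Delta(\xi)\,2^{-\ell(\zeta_i)/2}.$$

By Harris's inequality, an increasing and a decreasing function of independent variables are negatively correlated. So, by (15) and (16), the event $\{Q<1/K\}\setminus\mathcal E$ contributes at most

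$$C\sum_{i\ge0}\zeta_i^{-1}\exp(-c\zeta_i^{-a})\ w^TM_1(T)w.$$

We now fix $K$ so large that this is at most $\eta\,w^TM_1(T)w$.

**Step 4: rows with $Q\ge1/K$ and at least two large entries.** Let $n\ge2$. Call entry $j$ large if $z_j>b$, and let $q_j\le Ct_j^ab^{-a}$ be the probability of this. Choose $b=b(n)\ge1$ so that $n\sum_jq_j\le1$. By (14), the rows in question contribute at most

$$4K\,\mathrm E[\Delta(\xi);\ \text{at least two large entries}].$$

Let $\xi_j^*$ be the first large value among $\xi_j^{(1)},\dots,\xi_j^{(n)}$, or $\xi_j^{(1)}$ if there is none. Given whether it is large, $\xi^*_j$ has the same law as $\xi_j$. It is large with probability $1-(1-q_j)^n\ge nq_j/2$. On configurations with at least two large entries, the density of $\xi$ with respect to $\xi^*$ is therefore at most

$$(2/n)^2\prod_j(1-q_j)^{1-n}\le4e^2/n^2.$$

Since $\xi^*\le\xi^{(1)}+\dots+\xi^{(n)}$, (15) bounds the contribution by $(CK/n)\,w^TM_n(T)w$. Fix $n$ so that $CK/n\le\eta$.

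**Step 5: the remaining rows.** Let $\mathcal O$ be the event that at most one entry is large, and let $g(x)=1/\max(x,1/K)$. It remains to bound $\mathrm E[(r^Ty)^2g(Q);\mathcal O]$.

Separating the cases in which $|Q-V|g(V)$ is at most $1/2$ or larger gives

$$|g(Q)-g(V)|\le g(V)^2\big(2|Q-V|+4K(Q-V)^2\big).$$

Put $F^2=\sum_{j\ne l}z_jz_l\rho_{jl}^2$, so that $\mathrm E_\sigma(Q-V)^2=2F^2$. By hypercontractivity, the $L^4$ norm of a quadratic polynomial in signs is at most three times its $L^2$ norm. Cauchy-Schwarz then gives

$$\mathrm E_\sigma(r^Ty)^2g(Q)\le\sum_jy_j^2\xi_j\big[g(V)+Cg(V)^2(F+KF^2)\big]. \tag{17}$$

For the first term, use $g(V)\le(1-e^{-x_0/K})^{-1}\int_0^{x_0}e^{-xV}dx$. By (13), with $x_0$ large and $\omega_0$ small,

$$\mathrm E\,\xi_jg(V)\le(1+\eta/2)\,t_j^{a-1}.$$

For the second term put $\bar z_j=\min(z_j,b)$. Then $\mathrm E\bar z_j\le Cbt_j^a$ and $z_jg(V)\le K\bar z_j$. On $\mathcal O$, every pair of indices contains one that is not large. Hence

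$$t_j\,\mathrm E[\xi_jg(V)^2F^2;\mathcal O]\le K^2\,\mathrm E\Big[\bar z_j\sum_{l\ne l'}\bar z_l\bar z_{l'}\rho_{ll'}^2\Big]\le CK^2b^3\,\omega\,t_j^a.$$

The last step uses independence, $\bar z_j^2\le b\bar z_j$, and $\sum_{l'}t_{l'}^a\rho_{ll'}^2\le\omega$ for every $l$.

Finally, $F\le\sqrt\omega+F^2/\sqrt\omega$ and $g\le K$. So the expectation of (17) on $\mathcal O$ is at most $(1+\eta/2+C_{K,b}\sqrt\omega)\,m$. Taking $\omega_0$ small and adding Steps 3 to 5 completes the proof. ∎

*Proof of Lemma 2.* Replacing $(\Sigma,\theta,A)$ by $(\lambda\Sigma,\lambda^{-a}\theta,A/\lambda)$ leaves the claim unchanged, so assume $\bar u=1$. Then $\theta=\Lambda/c_a$. With $T=\Sigma[D_\theta]$ we have

$$\kappa=\operatorname{tr}A\,\mathrm EM(T),\qquad G(\Sigma,\theta)-\mathrm EG(\Sigma|r,\theta)=\mathrm E(T-T|r).$$

On the event $\mathcal G$ of Lemma 4, apply Lemma 5(ii) with accuracy $\eta/9$ and $\omega=\Lambda^{-1/20}$. Here $n$ is fixed while $\theta$ is large. So Lemma 1(i) and (ii) give $\mathrm EM(\Sigma[D_{\theta+s}])\preceq2\,\mathrm EM(T)$ for $0\le s\le s_n$. By independence of increments,

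$$\mathrm E[M_1(T)+M_n(T)]\preceq8\,\mathrm EM(T).$$

The multiplicative errors thus total at most $\eta\kappa$. By (6), the additive errors total at most

$$2e^{-c/\omega}+\mathrm P(\mathcal G^c)+\mathrm E[u(T);\mathcal G^c].$$

The last term is at most $C\,\mathrm P(\mathcal G^c)^{1/2}$ by Lemma 1(iii). So the sum is below $e^{-\Lambda^{1/25}}$ for large $\Lambda$. The same sum bounds $\mathrm P(r^TTr=0)$, and hence $\mathrm P(r^T\Sigma r=0)$. ∎

### 3.4 Proof of Lemma 3

**Step 1: the case of bounded $u$.** We claim that if $u(\Sigma)\le u_0$, then a Poisson number of rows with mean $C_1\theta u_0$ gives $\mathrm E\Sigma_R\preceq G(\Sigma,\theta)$, for a constant $C_1$.

Let $\hat G(t,s)=\mathrm ET$, where $T=\Sigma_R[D_s]$ and the number of rows is Poisson with mean $t$. Since $u(T)\le u_0$, Lemmas 5(i) and 1(i) give

$$\partial_t\hat G=-\mathrm E(T-T|r)\preceq-\frac{c}{u_0}\mathrm EM(T)=\frac1{C_1u_0}\,\partial_s\hat G.$$

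So $\hat G$ decreases along the segment from $(0,\theta)$ to $(C_1\theta u_0,0)$, which is the claim.

**Step 2: making $u$ bounded.** Let $\bar u$ and $\Lambda$ refer to $(\Sigma,\theta)$. We claim that $\lceil C\Lambda\rceil$ rows give $u(\Sigma_R)\le C\bar u$ with probability at least $1/2$.

Put $\theta_i=2^{-i}\theta$ and $\Sigma^{(0)}=\Sigma$. Given $\Sigma^{(i-1)}$, let $\bar u_i=\mathrm E_Du(\Sigma^{(i-1)}[D_{\theta_i}])$. Obtain $\Sigma^{(i)}$ by conditioning $\Sigma^{(i-1)}$ on a Poisson number of fresh rows with mean $2iC_1\theta_i\bar u_i$.

Conditionally on $D_{\theta_i}$, Step 1 applies to $\Sigma^{(i-1)}[D_{\theta_i}]$, with $u_0=2i\bar u_i$ and parameter $\theta_i$, except on an event of probability $2^{-i}$. On that event use Cauchy-Schwarz and Lemma 1(iii), and then Lemma 1(ii). This gives

$$\mathrm E\big[G(\Sigma^{(i)},\theta_i)\,\big|\,\Sigma^{(i-1)}\big]\preceq(1+C2^{-i/2})\,G(\Sigma^{(i-1)},\theta_{i-1}).$$

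Hence $\mathrm EG(\Sigma^{(i)},\theta_i)\preceq CG(\Sigma,\theta)$ for all $i$. By Jensen's inequality and Lemma 1,

$$\mathrm E\bar u_i\le C\sum_jG(\Sigma,\theta)_{jj}^a\le C\bar u.$$

The expected total number of rows is therefore at most $C\theta\bar u\sum_ii2^{-i}\le C\Lambda$. In particular, $\Sigma^{(i)}$ almost surely equals a limit $\Sigma^{(\infty)}$ from some point on. Fatou's lemma gives $\mathrm Eu(\Sigma^{(\infty)})\le C\bar u$. The claim follows from two applications of Markov's inequality, since further rows only decrease $u$.

**Step 3: conclusion.** We may assume $n\ge C(1+\Lambda)$, as otherwise the lemma is trivial. Split the first $\lfloor n/2\rfloor$ rows into groups of the size in Step 2. Except with probability $Ce^{-cn/(1+\Lambda)}$, some group succeeds. The matrix $\Sigma'$ left after these rows then has $u(\Sigma')\le C\bar u$.

Apply Step 1 to $\Sigma'$ with the other rows. The Poisson variable has mean at most $C\Lambda$, so it exceeds $n/2$ with probability at most $e^{-cn}$. Since $G(\Sigma',\theta)\preceq G(\Sigma,\theta)$ and $\Sigma_R\preceq\Sigma$, the lemma follows. ∎

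## 4 Discussion

### 4.1 On the tails of the entries of R

For $\Sigma=\operatorname{diag}(\lambda_j)$ the answer is explicit:

$$G_{jj}=\lambda_j\int_0^\infty e^{-x-\theta(\lambda_jx)^a}dx,\qquad \Lambda=\sum_{j:\lambda_j>0}(1-G_{jj}/\lambda_j).$$

In general $G$ depends on the eigenvectors of $\Sigma$. The effect of the tails is invisible on average over Haar-distributed eigenvectors, where every full-rank sketch has the Gaussian mean error [19]. On a fixed design it can be decisive in either direction.

**Heavy tails can fail.** Let $\Sigma=\operatorname{diag}(1,1/n,\dots,1/n)$ with $d=n+1$, and let $w=e_1$. For Gaussian entries the expected bias is at most $3/k$ by [11]. For every fixed $\theta$, however, $\Lambda\to\infty$ as $n\to\infty$, because $\mathrm ES_j=\infty$. Apply (5) and then let $\theta\downarrow0$. Under (3), the lower limit of the expected bias is at least $1-e^{-k^{1/100}}$. This agrees with the expectation in [11] that high kurtosis is harmful.

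**Heavy tails can succeed where Gaussian entries fail.** Let $\alpha<1$ and $n=4k$, and let $e_0,\dots,e_n$ be orthonormal. Take the $2n$ rows of $X/\sqrt N$ to be $e_i\pm\delta e_0$ for $1\le i\le n$, where $\delta\le1$. Take the regression function $X^Tw/\sqrt N$ to be $e_0$. All features have the same norm, and $\|w\|_\Sigma=1$.

For Gaussian $R$, the bias is distributed as $1/(1+n\delta^2g^T(ZZ^T)^{-1}g)$, where $g\in\mathbb R^k$ and $Z\in\mathbb R^{k\times n}$ are independent and standard Gaussian. Since $\mathrm E\,g^T(ZZ^T)^{-1}g=k/(n-k-1)$, Jensen's inequality shows that the expected bias is at least $1/(1+2k\delta^2)$.

Under (3), take $\theta=1/(32c_a)$, so that $\Lambda\le c_a\theta u(\Sigma)\le k/2$. Each pair of features represents $e_0$ exactly, so (2) gives

$$w^TGw\le\frac1{4\delta^2}\,\mathrm E\min_{i\le n}\Big(\frac1{D_{i+}}+\frac1{D_{i-}}\Big)\le C\delta^{-2}k^{-1/\alpha}.$$

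Here we used that each sum has finite mean and is below $x\le1$ with probability at least $cx^\alpha$. Now choose $\delta^2=k^{-(1+1/\alpha)/2}$. The expected bias tends to $1$ for Gaussian projections, while by (4) it tends to $0$ for heavy-tailed ones.

### 4.2 Comparison with previous bounds, and a bound with high probability

Theorem 1 yields a closed-form counterpart of the bound in [11]. Define

$$\mathcal C_\alpha=\Big(\sum_j\Sigma_{jj}^{\alpha/2}\Big)\Big(\sum_jw_j^2\,\Sigma_{jj}^{1-\alpha/2}\Big).$$

At $\alpha=2$ this is Kabán's quantity $\operatorname{tr}(\Sigma)\|w\|^2$.

**Theorem 2.** *Assume (3). For every $\varepsilon>0$ and all $k$ above a constant depending on $\varepsilon$ and $\mu$,*

$$\mathrm E_{R,Y}L_R(\hat w_R)-L(w)\le\gamma\frac kN+(1+\varepsilon)\frac{\mathcal C_\alpha}{k}.$$

*For every $k\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $R$,*

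$$\mathrm E_{Y|R}L_R(\hat w_R)-L(w)\le\gamma\frac kN+C\log(2/\delta)\frac{\mathcal C_\alpha}{k}.$$

*Proof.* Let $t_j=\Sigma_{jj}$, $D=D_\theta$ and $g_j=D_jt_j/(1+D_jt_j)$. Insert $v_j=w_jg_j/\mathrm Eg_j$ into (2). These coordinates are independent with means $w_j$, so

$$w^TGw\le\sum_jw_j^2t_j\,\frac{1-\mathrm Eg_j}{\mathrm Eg_j}.$$

Lemma 1(i) in dimension one gives

$$\mathrm Eg_j=c_a\theta t_j^a\,\mathrm E(1-g_j)^a\ge c_a\theta t_j^a(1-\mathrm Eg_j).$$

Since $c_a\theta\ge\Lambda/u(\Sigma)$, we obtain $w^TGw\le\mathcal C_\alpha/\Lambda$. By Cauchy-Schwarz,

$$\|w\|_\Sigma^2\le\Big(\sum_j|w_j|\sqrt{t_j}\Big)^2\le\mathcal C_\alpha.$$

The first claim now follows from (1) and (4), used with a smaller $\varepsilon$. If $\Lambda$ cannot reach the required value, let $\theta\to\infty$.

It follows that the expected bias is at most $C\mathcal C_\alpha/k$ for every $k\ge1$. Split the rows into $\lceil\log_2(1/\delta)\rceil$ equal groups, discarding any remainder. The bias is at most the smallest bias of any group, and each group is within twice its mean with probability at least $1/2$. If there are too few rows to form the groups, use $w^T\Sigma_Rw\le\mathcal C_\alpha$. ∎

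Thus logarithmic dependence on $1/\delta$ needs neither subgaussian tails nor a variance.

Since Theorem 1 is a matrix inequality, it also applies beyond a single regression problem. It sandwiches the expected hat matrix, which is the predictor of an infinite ensemble of compressive regressors. Its trace gives the mean squared Frobenius error of the randomised range finder with a heavy-tailed test matrix.

## 5 Conclusions

For symmetric projections with power tails and infinite variance, we identified the expected bias of compressive least squares for every design and regression vector, up to a factor $1\pm\varepsilon$ in the number of projections and a stretched exponential error. The equivalent model is ridge regression with independent reciprocal-stable penalties. It shows that neither light nor heavy tails are better for all problems.

The threshold $k_0$ depends on the speed of convergence in (3) and is not explicit, and the exponent $1/100$ has not been optimised. We have not treated asymmetric entries or slowly varying corrections to the tail. It also remains open whether the equivalence extends from the mean of the bias to its whole distribution.

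## References

[1] B. Au, G. Cébron, A. Dahlqvist, F. Gabriel, C. Male. Freeness over the diagonal for large random matrices. Annals of Probability 49, 2021.

[2] F. Bach. High-dimensional analysis of double descent for linear regression with random projections. arXiv:2303.01372, 2023.

[3] S. Belinschi, A. Dembo, A. Guionnet. Spectral measure of heavy tailed band and covariance random matrices. Communications in Mathematical Physics 289, 2009.

[4] G. Ben Arous, A. Guionnet. The spectrum of heavy tailed random matrices. Communications in Mathematical Physics 278, 2008.

[5] C. Camaño, E. N. Epperly, R. A. Meyer, J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.

[6] C. Cheng, A. Montanari. Dimension free ridge regression. Annals of Statistics 52, 2024.

[7] P. Cizeau, J.-P. Bouchaud. Theory of Lévy matrices. Physical Review E 50, 1994.

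[8] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653, 2020.

[9] E. N. Epperly, R. J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[10] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. Journal of the ACM 53, 2006.

[11] A. Kabán. New bounds on compressive linear least squares regression. AISTATS, JMLR W&CP 33, 2014.

[12] D. LeJeune, P. Patil, H. Javadi, R. G. Baraniuk, R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.

[13] O. Maillard, R. Munos. Compressed least-squares regression. Advances in Neural Information Processing Systems 22, 2009.

[14] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications 19, 2008.

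[15] M. Slawski. On principal components regression, random projections, and column subsampling. Electronic Journal of Statistics 12, 2018.

[16] N. Srivastava, R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. Annals of Probability 41, 2013.

[17] G.-A. Thanei, C. Heinze, N. Meinshausen. Random projections for large-scale regression. arXiv:1701.05325, 2017.

[18] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. Probability Theory and Related Fields 118, 2000.

[19] Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805, 2026.
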